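# Incentivizing Compliance among Stubborn Agents: Tight Regret and the Value of One More Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who cannot assign treatments can still learn their effects by using recommendations as instruments. Ngo, Stapleton, Syrgkanis and Wu showed that this gives $\tilde O(\sqrt T)$ regret against Bayesian agents with heterogeneous priors, once the horizon is long relative to those priors. We determine what is achievable when the population contains arbitrarily stubborn agents. If the priors on a single treatment effect are truncated Gaussians with uniformly distributed parameters, the optimal regret of a recommendation policy is $\Theta(T^{3/4})$. A third message, "undecided", lowers it to $\Theta(T^{2/3})$, and no further message improves the rate. In general, consider $k$ actions and a population whose stubbornness has tail index $\alpha<1$. The optimal worst-case regret is $\Theta(T^{1-\alpha/2})$ with any number of messages from $k$ to $2^k-2$, and $\Theta(T^{1/(1+\alpha)})$ with $2^k-1$ or more. Given an initial instrument, the upper bounds allow unobserved confounding and arbitrary beliefs about it.

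## 1 Introduction

Participants in a voluntary trial differ in which treatment they favor, and also in how firmly they favor it. Modest evidence may bring most of them to follow a health authority's advice, while a minority needs far more. That minority keeps making choices, and its outcomes count toward welfare.

Ngo et al. [17] model this situation as a game between a planner and $T$ myopic agents. An agent's private type determines both a prior on the treatment effect and a confounding baseline reward. The planner's recommendations serve as instruments, and compliance grows as the estimates improve. For sufficiently large $T$, their policy has regret $O(\sqrt{T\log T})$.

This guarantee has two features that we examine. First, compliance is established type by type. A type that prefers control is covered once the confidence width falls below $\tau\,\mathbb P[\theta>\tau]/4$, computed under its prior [17, Lemma 4.2]. For a confident agent this quantity is exponentially small, and no horizon need cover a whole population. Second, every message is the name of an action. With private types, that restriction may be costly.

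We call the Lipschitz constant of an agent's log prior density the agent's *stubbornness* $\kappa$. We find the optimal regret as a function of the tail of $\kappa$ and the number of messages.

**Persistent non-compliance.** Section 3 studies a continuum version of the Gaussian population in the experiments of [17]. Every policy that recommends treatment or control has regret $\Omega(T^{3/4})$. Every policy with arbitrary messages has regret $\Omega(T^{2/3})$.

**Matching policies.** Section 4 attains both rates. The better policy sends a *shortlist* of actions. Stubborn agents choose from the list. The remaining agents are steered to a particular entry by a public, changing rule for forming the list, and this rule is the instrument.

**Many treatments.** Section 5 completes the following table for $k$ actions and populations with $\mathbb P[\kappa>x]=O(x^{-\alpha})$. No logarithmic factors are hidden.

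| Number of messages $m$ | $0<\alpha<1$ | $\alpha>1$ |
|---|---|---|
| $m<k$ | $\Theta(T)$ | $\Theta(T)$ |
| $k\le m\le 2^k-2$ | $\Theta(T^{1-\alpha/2})$ | $\Theta(\sqrt T)$ |
| $m\ge 2^k-1$ | $\Theta(T^{1/(1+\alpha)})$ | $\Theta(\sqrt T)$ |

For every $T$ we also construct a population with at most $k2^k$ types on which $2^k-2$ messages force regret $\Omega(T)$, while $2^k-1$ messages give $O(\sqrt T)$. This threshold comes from learning. A planner who knew the effects could name a best action and have zero regret with $k$ messages.

### 1.1 Related Work

The closest work is [17], whose model we use. It builds on incentivized exploration under a common prior [12, 16, 19], where action recommendations are without loss of generality. A footnote in Section 3 of [17] observes that their first algorithm cannot win over both of their types at once. Theorem 3.2 shows that an obstruction of this kind applies to every recommendation policy, in every round.

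Richer messages are known to be useful with private types. Immorlica et al. [9] recommend menus, and Kalvit et al. [11] allow general message semantics. Chakarov et al. [4] give an instance with deterministic rewards and private external information in which general policies have sublinear regret but incentive-compatible advice does not. Their advice must be acceptable to every agent. Our lower bounds permit any amount of non-compliance and constrain at most the number of messages. Ramalingam et al. [18] obtain approximate compliance under conflicting priors when arrival times are uncertain. Li and Slivkins [15] give tight estimation bounds for incentivized trials. Kallus [10] and Della Penna [5] study bandits in which compliance is exogenous.

In one-shot problems, persuasion has been studied with heterogeneous priors [1] and with few messages [3, 6, 8]. Andrews and Shapiro [2] show that informing a diverse audience can call for a different report than deciding on its behalf. To our knowledge, the regret exponents above and the threshold $2^k-1$ are new.

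Several of our tools are borrowed. The lower bounds use change of measure [13]. The policy is an elimination algorithm [7] whose widths shrink like $1/n$, as in Wald's sequential test [20]. Like [12, 16, 17], it hides exploration by pooling it with exploitation.

## 2 Model

There are $k\ge2$ actions, $[k]=\{0,\dots,k-1\}$, and action $0$ is the control. Write $\|\cdot\|$ for the maximum norm and $\mathbb R^k_0=\{\theta\in\mathbb R^k:\theta^0=0\}$. The unknown effects lie in $\Theta=\{\theta\in\mathbb R^k_0:\|\theta\|\le1\}$. In round $t\le T$, an agent arrives with private type $u_t$, drawn independently from a distribution $\mathcal U$. The agent receives a message $z_t$, chooses $x_t\in[k]$, and earns
$$y_t=\theta^{x_t}+g_t .$$

A *state* $\omega\in\Omega$ specifies $\theta$ and the law of the baseline reward $g_t$ given each type. Given the state, the pairs $(u_t,g_t)$ are i.i.d., and $g_t$ is $\sigma$-sub-Gaussian about an unknown mean $\bar g$. With $k=2$ and two messages, this is the treatment-control model of [17]. For larger $k$ we normalize $\theta^0=0$, whereas [17] normalize $\bar g=0$.

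**Policies and messages.** The planner knows $T$ and commits to a public policy. The policy maps the history $(z_s,x_s,y_s)_{s<t}$ to a distribution over $m$ messages. We write $m=\infty$ for an arbitrary message space.

**Beliefs and choices.** Type $u$ has a prior $\mathcal P^{(u)}$ on $\Omega$. The priors and $\mathcal U$ are common knowledge. Agent $t$ sees only $t$, $u_t$ and $z_t$, and chooses the smallest $j$ that maximizes $\mathbb E_{\mathcal P^{(u_t)}}[\theta^j\mid z_t]$. After a message of prior probability zero, the agent chooses $0$. This defines behavior recursively in $t$.

**Regret.** Let $\Delta_j=\max_l\theta^l-\theta^j$ be the *gap* of action $j$. Define
$$R_\omega(T)=\mathbb E_\omega\sum_{t\le T}\Delta_{x_t},\qquad R^*_m(T)=\inf_{m\text{-message policies}}\ \sup_{\omega\in\Omega}R_\omega(T).$$

### 2.1 Stubbornness and the Initial Instrument

**Definition 2.1 (Stubbornness).** The stubbornness $\kappa(u)$ is the least $\kappa\ge1$ such that the law of $\theta$ under $\mathcal P^{(u)}$ has a density $p$ with
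$$p(\theta)\le e^{\kappa\|\theta-\theta'\|}\,p(\theta')\qquad\text{for all }\theta,\theta'\in\Theta .$$
We assume that it is finite, and write $F(x)=\mathbb P_{u\sim\mathcal U}[\kappa(u)>x]$.

Only the law of $\theta$ is constrained. Beliefs about how the baselines are correlated with $\theta$ are arbitrary.

Upper bounds require some way to start learning, since otherwise nobody may ever try the treatment.

**Assumption 2.2 (Initial instrument).** There is a constant $\Gamma\ge1$ with the following property. For every $n$, the planner has an $n$-round policy with at most $k$ messages, and an estimator $\tilde\theta\in\Theta$, such that
$$\mathbb P_\omega[\|\tilde\theta-\theta\|>d]\le\Gamma e^{-nd^2/\Gamma}\qquad\text{for all }d>0,\ \omega\in\Omega .$$

This policy may have linear regret and very few compliers. It is the kind of guarantee that the first algorithm of [17] supplies. We verify the assumption for every instance used in a lower bound.

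## 3 Persistent Non-Compliance with One Treatment

In this section $k=2$, and $\theta\in[-1,1]$ denotes the effect of the treatment.

**Example 3.1 (Gaussian population).** The type $(\mu,s)$ is uniform on $[-1,1]\times(0,1]$. The baseline reward is $\mathcal N(\beta_+,1)$ if $\mu>0$ and $\mathcal N(\beta_-,1)$ otherwise. The state is $(\theta,\beta_-,\beta_+)\in[-1,1]^3$. Type $(\mu,s)$ believes that $\theta$ is $\mathcal N(\mu,s^2)$ truncated to $[-1,1]$, and that $\beta=(\beta_-,\beta_+)$ is uniform and independent of $\theta$.

Here $\kappa\le2/s^2$, so $F(x)\le\sqrt{2/x}$. Appendix B.3 verifies Assumption 2.2.

**Theorem 3.2 (Two messages).** In Example 3.1, every two-message policy satisfies $R_\omega(T)\ge|\theta|\,T^{3/4}/32$, either in all states with $\theta>0$ or in all states with $\theta<0$.

*Proof sketch.* In each round, one message is likely when $\theta=0$, and hence also when $|\theta|\le T^{-1/2}$. That message moves neither the confident optimists nor the confident pessimists, and each group has mass of order $T^{-1/4}$. The one remaining message cannot correct both groups. Appendix B.1 has the proof.

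**Theorem 3.3 (Arbitrary messages).** In Example 3.1, for every policy and every $\theta<0$, the regret averaged over uniform $\beta$ is at least $|\theta|\,(T^{2/3}/15-1)$.

*Proof sketch.* Evidence against a harmful treatment comes only from agents who take it. If $N$ agents take it, optimists with $\kappa\gg N$ remain unconvinced. They have mass of order $N^{-1/2}$, so $N\gtrsim TN^{-1/2}$. Appendix B.2 has the proof.

Both theorems also give lower bounds on the expected regret under the prior of any fixed type.

## 4 Overcoming Stubborn Non-Compliance

We now give one policy for any $k$, with two modes.

- **Direct mode** recommends an action and uses $k$ messages. Set $K=\sqrt T$ and $V=\mathbb E_{\mathcal U}\min(\kappa,\sqrt T)$.
- **Shortlist mode** sends a nonempty set of actions and uses $2^k-1$ messages. Set $V=1$ and $K=K^*$, where
$$K^*=\min\{x\ge\sqrt T:\ T\,F(x)\le x\}.$$

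We use the following constants, which we have not optimized:
$$J=e\,2^{k-1}(k-1)!,\qquad M=e^{24}J,\qquad \eta=\frac1{192\,kM^2}.$$
Fix $\kappa_0\ge1$ with $F(\kappa_0)\le\eta$. For a sufficiently large constant $C=C(k,\sigma,\Gamma,\kappa_0)$ and for $q\ge1$, put
$$\Lambda=32M^2K,\qquad c_q=\frac{(4M)^{-q}}{\kappa_0},\qquad n_0=\lceil CV\Lambda\rceil,\qquad n_q=\lceil C\Lambda/c_q\rceil .$$

> **Algorithm 1** (stopped after round $T$)
>
> **First stage.** Run the initial instrument for $n_0$ rounds. Set $\hat\theta_1=\tilde\theta$ and $A_0=[k]$.
>
> **Second stage.** For phases $q=1,2,\dots$:
>
> 1. Let $A_q=\{j:\hat\theta^j_q\ge\max_l\hat\theta^l_q-c_q\}$.
> 2. For each *nominee* $i\in[k]$ in turn, send the following message to a block of $n_q$ agents.
>    - *Direct mode.* Recommend $i$ if $i\in A_q$, and $\min A_q$ otherwise. The message's *target* is the recommended action, and its *list* $S$ contains only that action.
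>    - *Shortlist mode.* Send the *list* $S=\{j:\hat\theta_q^j\ge\tau\}$, where $\tau=\max\big(\hat\theta_q^i-Mc_q,\ \max_{l\ne i}\hat\theta_q^l-c_q\big)$. The *target* is $i$ if $i\in S$. Otherwise there is no target.
> 3. For $i\in A_q$, let $\hat\theta^i_{q+1}$ be the average over block $i$ of
> $$Y_t=y_t-(\tilde\theta^{x_t}-\tilde\theta^i)\,\mathbf 1[x_t\notin S].$$
> For $i\notin A_q$, let $\hat\theta^i_{q+1}=-\infty$.

The schedule is deterministic, so each agent knows the phase and the nominee without being told. The nominee is independent of the agent's type and acts as the instrument. Step 3 uses the first-stage estimate to correct for agents who leave the list.

For $k=2$, the list $\{0,1\}$ means "undecided". It is sent when the estimated effect lies in $[-c_q,Mc_q]$ in one block, and in $[-Mc_q,c_q]$ in the other. The same word therefore leads most agents to treatment in the first of these blocks and to control in the second. The other two messages are reserved for strong evidence.

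Call phase $q$ *accurate* if $A_{q-1}$ contains every action of gap at most $2Mc_q$, and
$$\big|(\hat\theta_q^j-\hat\theta_q^l)-(\theta^j-\theta^l)\big|\le \frac{c_q}{4k}\qquad\text{for all }j,l\in A_{q-1}.$$
Let $\mathcal C_q$ be the event that phases $1,\dots,q$ are accurate. The next two lemmas hold under Assumption 2.2, for every phase that begins by round $T$.

**Lemma 4.1 (Compliance).** The following hold for every message in phase $q$.

1. In shortlist mode, agents with $\kappa\le K$ choose from the list.
2. In either mode, agents with $\kappa\le1/(Mc_q)$ choose the target, if there is one.

**Lemma 4.2 (Accuracy).** In every state, $\mathbb P_\omega[\neg\mathcal C_1]\le e^{-\Lambda}$ and $\mathbb P_\omega[\neg\mathcal C_q]\le e^{-\Lambda c_q}$.

*Proof sketch.* We prove the two lemmas together by induction on $q$. A stubborn agent may find a message exponentially unlikely, so it does not suffice to bound the probability that the message is mistaken. Instead we charge each $\theta$ at which it is mistaken to nearby values at which it is correct. Moving a distance $d$ costs a factor $e^{O(\kappa d)}$ in prior density and gains a factor $e^{\Omega(Kd)}$ in likelihood. Appendices C.1–C.4 have the proof.

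### 4.1 Regret Analysis

**Theorem 4.3 (Regret).** Under Assumption 2.2, in every state, Algorithm 1 satisfies
$$R_\omega(T)=\begin{cases}O\big(\sqrt T\cdot\mathbb E_{\mathcal U}\min(\kappa,\sqrt T)\big)&\text{in direct mode},\\ O(K^*)&\text{in shortlist mode}.\end{cases}$$
The constants depend only on $k,\sigma,\Gamma$ and $\kappa_0$.

*Proof sketch.* An action of gap $\Delta$ is listed for about $K/\Delta$ rounds, and Lemma 4.1 bounds the number of agents who leave the list. Appendix C.5 has the proof.

In Example 3.1 we have $\mathbb E\min(\kappa,\sqrt T)=O(T^{1/4})$ and $K^*\le2T^{2/3}$. Theorems 3.2, 3.3 and 4.3 therefore give the following.

**Corollary 4.4.** In Example 3.1, $R_2^*(T)=\Theta(T^{3/4})$, and $R^*_m(T)=\Theta(T^{2/3})$ for all $3\le m\le\infty$.

## 5 Many Treatments and Few Messages

We next show that none of the $2^k-1$ shortlists can be spared. Let $d_j\in\mathbb R^k_0$ be the direction that raises action $j$ by one relative to all other actions. Thus $d_j=e_j$ for $j\ne0$, and $d_0=e_0-(1,\dots,1)$. For nonempty $S\subseteq[k]$, let $\vartheta_S=\frac12\sum_{j\in S}d_j$. Then $\|\vartheta_S\|\le1/2$. At $\vartheta_S$, the actions in $S$ tie for best and all others have gap $1/2$.

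Let $h=h(k)\ge3$ be the constant fixed in Appendix D, and let $a_0=2(h+1)$.

**Example 5.1 (Near-tie population).** Baseline rewards are $\mathcal N(0,1)$ for all types, and $\Omega=\Theta$. A type is a triple $(S,j,a)$. The pair $(S,j)$ is uniform over the $k2^{k-1}$ pairs with $j\in S\subseteq[k]$. Independently, $a$ has any given distribution on $[a_0,\infty)$. The prior density of this type on $\Theta$ is proportional to
$$\exp\big(-a\,\|\theta-\vartheta_S-(h/a)\,d_j\|\big).$$

This type has $\kappa=a$. It believes that the actions in $S$ are nearly tied, with $j$ slightly ahead.

**Theorem 5.2 (Lower bounds).** Example 5.1 satisfies Assumption 2.2 with $\Gamma=16k$. Moreover:

1. If $m<k$, then $R^*_m(T)\ge T/(2k)$.
2. If $m\le2^k-2$, then $R_m^*(T)\ge \dfrac{T}{k8^k}\,\mathbb P[\kappa\ge a_0\sqrt T]$.
3. For every $m\le\infty$, $R^*_m(T)=\Omega(K^*)$, with a constant depending only on $k$.

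*Proof sketch.* After a message that is likely at $\vartheta_S$, each action of $S$ is chosen by some stubborn type. With fewer than $2^k-1$ messages, two different sets share a likely message, and some stubborn type then errs under one of them. Part 3 extends the argument of Theorem 3.3. Appendix D has the proof.

Part 3 shows that shortlist mode is optimal in Example 5.1 for every distribution of $a$, up to a factor depending on $k$ and $\kappa_0$. For power-law tails we obtain the full picture.

**Theorem 5.3 (Optimal rates).** Fix $k\ge2$ and $\alpha>0$ with $\alpha\ne1$. Let
$$\rho(m)=\begin{cases}1&m<k,\\ \max\{\frac12,\,1-\frac\alpha2\}&k\le m\le2^k-2,\\ \max\{\frac12,\,\frac1{1+\alpha}\}&2^k-1\le m\le\infty.\end{cases}$$
Every instance that satisfies Assumption 2.2 and $F(x)=O(x^{-\alpha})$ has $R^*_m(T)=O(T^{\rho(m)})$. One such instance, independent of $T$, has $R^*_m(T)=\Omega(T^{\rho(m)})$ for all $m$.

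*Proof.* The quantity $\mathbb E\min(\kappa,\sqrt T)=\int_0^{\sqrt T}F$ is $O(T^{(1-\alpha)/2})$ for $\alpha<1$ and $O(1)$ for $\alpha>1$. Also $K^*=O(\sqrt T+T^{1/(1+\alpha)})$. The upper bounds follow from Theorem 4.3 and the trivial bound $2T$.

For the lower bounds, apply Theorem 5.2 with $\mathbb P[a>x]=(a_0/x)^\alpha$ for $x\ge a_0$. Then $\mathbb P[\kappa\ge a_0\sqrt T]=T^{-\alpha/2}$ and $K^*=\Theta(\sqrt T+T^{1/(1+\alpha)})$. ∎

**Corollary 5.4 (Finitely many types).** For every $k$ and $T$, there is an instance with at most $k2^k$ types such that $R^*_{2^k-2}(T)=\Omega(T)$ and $R^*_{2^k-1}(T)=O(\sqrt T)$. The constants depend only on $k$.

*Proof.* In Example 5.1, let $a=a_0\sqrt T$ with probability $\eta$, and $a=a_0$ otherwise. We may take $\kappa_0=a_0$, and $K^*\le a_0\sqrt T$. Apply Theorems 5.2 and 4.3. ∎

## 6 Conclusion

The $\sqrt T$ rate of [17] extends to every population with an initial instrument and finite mean stubbornness. It fails for tails of index below one, including a simple Gaussian population. In that regime, action recommendations are polynomially worse than shortlists, and $2^k-1$ messages are necessary and sufficient for the optimal worst-case rate.

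**Limitations and future work.** At $\alpha=1$, shortlists give $\Theta(\sqrt T)$, but our bounds for $k\le m\le 2^k-2$ differ by a factor of $\log T$. Our constants grow rapidly with $k$, and the right dependence is open. Finally, Theorem 3.2 and part 2 of Theorem 5.2 use exact best responses, as in [17]. The agents who drive those bounds may expect only a small gain from disobeying, so approximate best responses could lead to different rates.

## A Standard Facts

For background on the first three facts, see [14, Chapters 5, 14 and 15].

**Fact A.1.** A variable in $[-b,b]$ is $b$-sub-Gaussian about its mean. A sum of a $\sigma_1$- and a $\sigma_2$-sub-Gaussian variable, possibly dependent, is $(\sigma_1+\sigma_2)$-sub-Gaussian. An average of $n$ independent $\sigma$-sub-Gaussian variables deviates from its mean by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/(2\sigma^2)}$.

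**Fact A.2.** If $P(E)\ge p>0$, then $Q(E)\ge\exp\big(-(\mathrm{KL}(P\|Q)+\log2)/p\big)$.

This holds because data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

**Fact A.3.** In Examples 3.1 and 5.1, fix a policy, and let $P_\theta$ be the law of the first $t$ rounds under effect $\theta$. In Example 3.1, $\beta$ is drawn uniformly. Let $N_j$ count the choices of action $j$ in these rounds. Then
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\tfrac12\sum_j\mathbb E_\theta[N_j]\,(\theta^j-\theta'^j)^2 .$$

To see this, adjoin $\beta$ and the types to the history and apply the chain rule. The policy and the agents' response rules do not depend on the true state. Only the unit-variance Gaussian rewards contribute.

**Fact A.4.** For $r>0$, $\int_{\mathbb R^k_0}e^{-\|w\|/r}\,dw=(k-1)!\,(2r)^{k-1}$.

## B Proofs for Section 3

Call a type an *optimist* if $\mu\ge1/2$ and a *pessimist* if $\mu\le-1/2$. Scale each prior density so that $p(0)=1$. Then $p(\theta)=\exp\big((2\mu\theta-\theta^2)/(2s^2)\big)$, and for an optimist
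$$p(\theta)\ge e^{(\theta-\theta^2)/(2s^2)}\ge1\ \text{ on }[0,1],\qquad\int_{-1}^0|\theta|\,p(\theta)\,d\theta\le\int_0^\infty xe^{-x/(2s^2)}dx=4s^4. \tag{1}$$
All types hold the same belief about $\beta$, so they all use the likelihood $P_\theta$ of Fact A.3.

### B.1 Proof of Theorem 3.2

Fix a round $t$ and a message $z$ with $P_0(z_t=z)\ge1/2$. By Facts A.2 and A.3, $P_\theta(z_t=z)\ge1/(4e)$ whenever $|\theta|\le T^{-1/2}$. For an optimist with $s\le T^{-1/4}/4$, (1) gives
$$\int_{-1}^1\theta\,P_\theta(z_t=z)\,p(\theta)\,d\theta\ \ge\ \frac1{8eT}-\frac1{64T}\ >\ 0 .$$
These optimists take the treatment after $z$. The mirrored calculation shows that pessimists with $s\le T^{-1/4}/4$ take control after $z$. Each group has mass $f=T^{-1/4}/16$. Hence the fraction of types that take the treatment after $z$ lies in $[f,1-f]$.

After the other message, this fraction is either at least $1/2$ or at most $1/2$. So in round $t$, either the fraction is at least $f$ after both messages, or it is at most $1-f$ after both.

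The type is independent of the message. In the first case, round $t$ therefore costs at least $f|\theta|$ in every state with $\theta<0$. In the second case, it costs at least $f|\theta|$ in every state with $\theta>0$. One of the two cases occurs in at least $T/2$ rounds. ∎

### B.2 Proof of Theorem 3.3

Fix the true effect $\theta^*<0$, and let $N$ be the expected number of treated agents under $P_{\theta^*}$. By Fact A.3, $\mathrm{KL}(P_{\theta^*}\|P_\theta)\le2N$ for all $\theta\in[-1,1]$.

Fix a round $t$ and an optimist with $s\le1/(7\sqrt{N+1})$. Let $E$ be the event that $z_t$ is a message after which this type takes control. Optimality of the agent's choice gives $\int\theta P_\theta(E)p(\theta)\,d\theta\le0$.

Suppose that $P_{\theta^*}(E)\ge1/2$. Then $P_\theta(E)\ge e^{-4N}/4$ for all $\theta$, by Fact A.2. On $[1/4,3/4]$ we have $\theta-\theta^2\ge3/16$, so (1) yields
$$\int\theta P_\theta(E)p(\theta)\,d\theta\ \ge\ \frac1{16}\exp\Big(\frac3{32s^2}-4N\Big)-4\ \ge\ \frac{e^{147/32}}{16}-4\ >\ 0 .$$
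This is a contradiction.

Thus each such optimist takes the treatment with probability more than $1/2$, in every round. These optimists have mass $1/(28\sqrt{N+1})$, so $N\ge T/(56\sqrt{N+1})$. It follows that $N+1\ge(T/56)^{2/3}\ge T^{2/3}/15$. The regret is $|\theta^*|N$. ∎

### B.3 Example 3.1 Satisfies Assumption 2.2

Send a constant message in round 1, so that $x_1=\mathbf 1[\mu>0]$. Let $\pi=2/3$ if $x_1=1$ and $y_1>0$, and let $\pi=1/3$ otherwise. In rounds $2,\dots,n$, draw $z_t\sim\mathrm{Bernoulli}(\pi)$ independently.

With $\Phi$ the standard normal distribution function, $P_\theta(z_t=1)=\frac13+\frac16\mathbb E\,\Phi(\theta+\beta_+)$. This is strictly increasing in $\theta$, so every type has
$$\mathbb E[\theta\mid z_t=0]<\mathbb E[\theta]<\mathbb E[\theta\mid z_t=1].$$
Hence no type takes the treatment after $0$ and refuses it after $1$. Type $(0,1/2)$ has $\mathbb E[\theta]=0$ and strictly prefers to comply. By continuity, so do all nearby types. The fraction $\gamma$ of compliers is therefore a positive constant, independent of $t$ and of the state.

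Given round 1, the variables $X_t=\big(\frac{z_t}\pi-\frac{1-z_t}{1-\pi}\big)y_t$ are i.i.d. with mean $\gamma\theta$. Since $|X_t|\le3|y_t|$, they are sub-Gaussian with an absolute constant. Let $\tilde\theta$ be their average divided by $\gamma$ and clipped to $[-1,1]$, with $\tilde\theta=0$ if $n=1$. Fact A.1 gives the assumption for a large enough $\Gamma$. ∎

## C Proofs for Section 4

Take $C\ge4M\kappa_0$. If phase $q$ begins by round $T$, then $T\ge n_{q-1}\ge\Lambda/c_q$. Since $K\ge\sqrt T$, this gives
$$c_q\ge K/T,\qquad Kc_q\ge32M^2,\qquad \Lambda c_q\ge M^4. \tag{2}$$

The sets $A_q$ are nonempty and decreasing, and every list in phase $q$ is contained in $A_{q-1}$. If $i\in A_q$, the message in block $i$ has target $i$ in both modes. For a vector $\theta$ and a nonempty set $S$, write
$$D_S(\theta)=\max_l\theta^l-\min_{j\in S}\theta^j,\qquad \bar\theta^S=\frac1{|S|}\sum_{j\in S}\theta^j .$$

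### C.1 Comparing Prior Masses

**Lemma C.1.** Let $r>0$ and $v\in\mathbb R^k_0$ satisfy $\|v\|+r\le\lambda\le1/2$. Let $Q=\{\theta\in\Theta:D_S(\theta-v)\le2r\}$. Under any prior of stubbornness $\kappa$,
$$\mathbb E\big[e^{-(\kappa+1/r)D_S(\theta)}\big]\le Je^{2\kappa\lambda}\,\mathbb P[\theta\in Q].$$

*Proof.* Fix $\theta\in\Theta$ and write $D=D_S(\theta)$. Let $\ell=0$ if $0\in S$, and $\ell=\max_j\theta^j$ otherwise. Define $\theta_*$ by $\theta_*^j=\ell$ for $j\in S$ and $\theta_*^j=\min(\theta^j,\ell)$ for $j\notin S$. Then $\theta_*\in\Theta$, $D_S(\theta_*)=0$ and $\|\theta_*-\theta\|\le D$. When $0\in S$, the last claim uses $0\le\max_j\theta^j\le D$.

Consider the ball of radius $r$ in $\mathbb R^k_0$ around $(1-\lambda)\theta_*+v$. It lies in $Q$ and has volume $(2r)^{k-1}$. Each of its points $\theta'$ satisfies
$$\|\theta'-\theta\|\le D+2\lambda,\qquad\|\theta'-v-(1-\lambda)\theta\|\le D+r .$$
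Therefore
$$e^{-(\kappa+1/r)D}\,p(\theta)\le e^{1+2\kappa\lambda}\,p(\theta')\,e^{-\|\theta'-v-(1-\lambda)\theta\|/r}.$$

Average this over $\theta'$ in the ball, enlarge the domain of $\theta'$ to $Q$, and integrate over $\theta$. For fixed $\theta'$, Fact A.4 bounds the integral of the last factor by $(1-\lambda)^{-(k-1)}(k-1)!\,(2r)^{k-1}$. Since $\lambda\le1/2$, the claim follows. ∎

### C.2 Messages in an Accurate Phase

Fix a block of phase $q$ with nominee $i$, and write $c=c_q$. Let $z$ be any message of the mode in use, with list $S$ and, if it has one, target $i^*$. Define
$$v=Mc\sum_{j\in S}e_j+\tfrac12Mc\,e_{i^*},$$
omitting the last term if there is no target. Subtract a constant from all coordinates so that $v^0=0$. Then $\|v\|\le\frac32Mc$. Let
$$\Theta_z=\{\theta\in\Theta:D_S(\theta-v)\le c/4\}.$$
By definition, every $\theta\in\Theta_z$ satisfies
$$\theta^j-\theta^l\ge v^j-v^l-c/4\qquad\text{for all }j\in S,\ l\in[k]. \tag{3}$$

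**Lemma C.2.** Suppose that phase $q$ is accurate.

- (a) We have $\{j:\Delta_j\le c/2\}\subseteq A_q\subseteq\{j:\Delta_j\le2c\}$. If $z$ is sent, then $D_S(\theta)\le2Mc$.
- (b) In shortlist mode, if $z$ is sent, then $\bar\theta^S\ge\theta^j$ for all $j\notin S$.
- (c) If $z$ is sent and has a target with $\Delta_{i^*}>0$, then $D_S(\theta)\le2c$.
- (d) If $\theta\in\Theta_z$, then $z$ is sent.

*Proof.* Write $\hat\theta=\hat\theta_q$, and let $j^*$ be a best action. Then $j^*\in A_{q-1}$. Estimated differences within $A_{q-1}$ err by at most $c/(4k)\le c/8$.

(a) An action of gap at most $c/2$ lies in $A_{q-1}$, and its estimate is within $5c/8$ of the largest. Members of $A_q$ have estimates at least $\hat\theta^{j^*}-c$. Members of the list have estimates at least $\hat\theta^{j^*}-Mc$. The three claims follow.

(b) If $j\notin A_{q-1}$, then $\Delta_j>2Mc\ge D_S(\theta)$, which suffices. Otherwise, note that all estimates in $S$ are at least $\tau$. The action attaining the maximum in the definition of $\tau$ has estimate at least $\tau+c$. So the average estimate over $S$ is at least $\tau+c/k>\hat\theta^j+c/k$, and this margin exceeds the estimation error.

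(c) In direct mode, $i^*\in A_q$, so (a) applies. In shortlist mode $j^*\ne i$, so every estimate in $S$ is at least $\tau\ge\hat\theta^{j^*}-c$.

(d) In direct mode, (3) shows that every action other than $i^*$ has gap above $2c$. By (a), $A_q=\{i^*\}$.

In shortlist mode, let $j\in S$. By (3), $\Delta_j\le(\frac M2+\frac14)c$, so $j\in A_{q-1}$. We have $v^j\ge v^l$ for all $l\ne i$, and $v^j\ge v^i-Mc/2$. Hence $\hat\theta^j\ge\hat\theta^l-c$ for $l\ne i$, and $\hat\theta^j\ge\hat\theta^i-Mc$. So $\hat\theta^j\ge\tau$.

Now let $l\notin S$. If $S$ contains some $j\ne i$, then $v^j-v^l=Mc$, so $\hat\theta^l<\hat\theta^j-c\le\tau$. If $S=\{i\}$, then $v^i-v^l=\frac32Mc$, so $\hat\theta^l<\hat\theta^i-Mc\le\tau$. The list sent is therefore exactly $S$. ∎

### C.3 Accuracy Implies Compliance

Assume that Lemma 4.2 holds for phases $1,\dots,q$. We prove Lemma 4.1 for phase $q$.

**Bad actions are rarely listed.** We claim that in every state and every round of phase $q$,
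$$\mathbb P_\omega[\text{the list contains an action of gap}\ge d]\le e^{-4Kd}\qquad\text{for }2Mc_q<d\le2. \tag{4}$$
Let $q'\le q$ be the first phase with $2Mc_{q'}<d$. On $\mathcal C_{q'}$, all listed actions have gap at most $2Mc_{q'}$. This follows from Lemma C.2(a), together with the fact that the list lies in $A_{q'}$ when $q'<q$.

If $q'=1$, then $\mathbb P_\omega[\neg\mathcal C_1]\le e^{-\Lambda}\le e^{-4Kd}$. If $q'>1$, then $d\le2Mc_{q'-1}=8M^2c_{q'}$, so $\Lambda c_{q'}\ge4Kd$. This proves (4).

**Inaccurate histories contribute little.** Keep the notation of C.2. Fix a round $t$ of the block, and let $E=\{z_t=z\}$ and $D=D_S(\theta)$. In every state,
$$\mathbb P_\omega[E\setminus\mathcal C_q]\le\min\big(e^{-\Lambda c},e^{-4KD}\big)\le e^{-\Lambda c/2-2KD}. \tag{5}$$
The bound $e^{-4KD}$ comes from (4) if $D>2Mc$, and from $4KD\le\Lambda c$ otherwise.

Now fix a type with $\kappa\le K$, and take probabilities under its prior. Let $W=e^{-(\kappa+8/c)D}$ and $\nu=\mathbb P[\theta\in\Theta_z]$. Lemma C.1, with $r=c/8$ and $\lambda=2Mc\le1/2$, gives
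$$\mathbb E[W]\le Je^{4M\kappa c}\,\nu. \tag{6}$$
In particular $\nu>0$.

By (2), $\kappa+9/c\le2K$. Hence $De^{-2KD}\le De^{-D/c}W\le cW$. Combining this with (5), (6) and $4M\kappa\le\Lambda/4$, we get
$$\mathbb E\big[D\,\mathbf 1_{E\setminus\mathcal C_q}\big]\le cJe^{-\Lambda c/4}\,\nu\le c\nu. \tag{7}$$

Let $G=\mathcal C_q\cap\{\theta\in\Theta_z\}$. By Lemma C.2(d), $G\subseteq E\cap\mathcal C_q$. Since $\mathbb P_\omega[\mathcal C_q]\ge1/2$ in every state, $\mathbb P[G]\ge\nu/2$. In particular, $z$ has positive prior probability.

**Part 1.** Let $j\notin S$. The quantity $\bar\theta^S-\theta^j$ is always at least $-D$. It is nonnegative on $E\cap\mathcal C_q$ by Lemma C.2(b). It is at least $(M-\frac14)c$ on $G$ by (3). So (7) gives
$$\mathbb E\big[(\bar\theta^S-\theta^j)\mathbf 1_E\big]\ge\Big(\frac M2-\frac18-1\Big)c\nu>0 .$$
Some action in $S$ therefore has a strictly higher posterior mean than $j$.

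**Part 2.** Let $\kappa\le1/(Mc)$, which is at most $K$ by (2). On $\{D\le2c\}$ we have $W\ge e^{-17}$. So (6) gives $\mathbb P[D\le2c]\le e^{21}J\nu$.

Let $j\ne i^*$. The quantity $\theta^{i^*}-\theta^j$ is always at least $-D$. On $E\cap\mathcal C_q$ it is negative only if $D\le2c$, by Lemma C.2(c). On $G$ it is at least $(\frac M2-\frac14)c$, by (3). Therefore
$$\mathbb E\big[(\theta^{i^*}-\theta^j)\mathbf 1_E\big]\ge\Big(\frac M4-\frac18-2e^{21}J-1\Big)c\nu>0,$$
because $M/4>5e^{21}J$. ∎

### C.4 Compliance Implies Accuracy

We now prove Lemma 4.2 by induction. With C.3, this also proves Lemma 4.1.

Phase 1 is accurate if $\|\tilde\theta-\theta\|\le c_1/(8k)$. We have $n_0\ge C\Lambda$ and $\Lambda\ge1$. So for large $C$, Assumption 2.2 bounds the failure probability by $e^{-\Lambda}\le e^{-\Lambda c_1}$.

Suppose that the lemma holds up to phase $q$, and that phase $q+1$ begins by round $T$. By C.3, Lemma 4.1 holds in phase $q$. Put $\xi_q=1/(Mc_q)$, so that $\kappa_0\le\xi_q\le K$. After any message, the fraction of types that leave the list is at most
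$$\phi_q=\begin{cases}F(\xi_q)&\text{in direct mode},\\F(K)&\text{in shortlist mode}.\end{cases}$$
In both modes $\phi_q\le MVc_q$. In direct mode this is Markov's inequality for $\min(\kappa,\sqrt T)$. In shortlist mode, $F(K)\le K/T\le c_q$.

Fix the state, and condition on a history before phase $q$ on which $\mathcal C_q$ holds. Let $i\in A_q$. The message in block $i$ is now fixed and has target $i$. We have $Y_t=\theta^i+g_t+b_t$, where
$$b_t=(\theta^{x_t}-\theta^i)-(\tilde\theta^{x_t}-\tilde\theta^i)\,\mathbf 1[x_t\notin S]\in[-4,4].$$
Within the block, the $Y_t$ are i.i.d. and $(\sigma+4)$-sub-Gaussian. Let $\epsilon=c_q/(96kM)$. There are three sources of error.

*Agents who choose another listed action.* Their mass is at most $F(\xi_q)\le\eta$. For them $|b_t|\le2Mc_q$, by Lemma C.2(a). They contribute at most $2M\eta c_q=\epsilon$ to $|\mathbb E\,b_t|$.

*Agents who leave the list.* They contribute at most $2\phi_q\|\tilde\theta-\theta\|$ to $|\mathbb E\,b_t|$. We have $\phi_q^2\le MVc_q$ and $n_0\ge CV\Lambda$. By Assumption 2.2, the unconditional probability that this bound exceeds $\epsilon$ is at most
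$$\Gamma\exp\Big(-\frac{C\Lambda c_q}{4\Gamma M(96kM)^2}\Big).$$

*Sampling noise.* By Fact A.1, the probability that some block average deviates from its conditional mean by more than $\epsilon$ is at most
$$2k\exp\Big(-\frac{C\Lambda c_q}{2(\sigma+4)^2(96kM)^2}\Big).$$

Since $\Lambda c_q\ge1$, both probabilities are at most $e^{-\Lambda c_q}$ for large $C$. On $\mathcal C_q$ and outside these two events, $|\hat\theta^i_{q+1}-\theta^i-\bar g|\le3\epsilon$ for all $i\in A_q$. Estimated differences then err by at most $6\epsilon=c_{q+1}/(4k)$. By Lemma C.2(a), $A_q$ also contains every action of gap at most $c_q/2=2Mc_{q+1}$. So phase $q+1$ is accurate, and by (2),
$$\mathbb P_\omega[\neg\mathcal C_{q+1}]\le3e^{-\Lambda c_q}\le e^{-\Lambda c_{q+1}}.\qquad∎$$

### C.5 Proof of Theorem 4.3

We show that the regret is $O(KV)$. The first stage costs at most $2n_0=O(KV)$.

*Choices on the list.* Fix $j$ with $\Delta_j>0$. We have $n_q\le2C\Lambda/c_q$, and these bounds grow geometrically. So the phases with $2Mc_q\ge\Delta_j$ contain at most $8kCM\Lambda/\Delta_j$ rounds in total. Choices of $j$ in those phases cost $O(K)$.

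In later phases, (4) shows that $j$ is listed with probability at most $e^{-4K\Delta_j}$. This costs at most $T\Delta_je^{-4K\Delta_j}\le T/K\le K$. Summing over $j$ gives $O(K)$.

*Choices off the list.* The type is independent of the message, so these choices cost at most $2\phi_q$ per round of phase $q$. In shortlist mode the total is at most $2TF(K)\le2K$. In direct mode it is at most
$$2k\sum_qn_qF(\xi_q)\ \le\ 4kCM\Lambda\sum_q\xi_qF(\xi_q)\ \le\ 8kCM\Lambda\int_0^{\sqrt T}F\ =\ O(KV).$$
The second inequality holds because $F$ is nonincreasing and the intervals $[\xi_q/2,\xi_q]$ are disjoint subsets of $[0,\sqrt T]$. ∎

## D Proofs for Section 5

Fix $h\ge3$, depending only on $k$, such that
$$(h-2)\,e^{-2^k-1}\,2^{k-1}>\int_{\mathbb R^k_0}2\|w\|\,e^{-\|w\|}\,dw. \tag{8}$$
For type $(S,j,a)$, substitute $\theta=\vartheta_S+(h\,d_j+w)/a$. The prior density of $w$ is then proportional to $e^{-\|w\|}\,\mathbf 1[\theta\in\Theta]$. If $\|w\|\le1$, then
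$$\|\theta-\vartheta_S\|\le a_0/(2a)\le1/2,$$
so $\theta\in\Theta$. The set $\{\|w\|\le1\}$ has volume $2^{k-1}$.

**Lemma D.1.** If $a\ge a_0\sqrt t$ and $P_{\vartheta_S}(z_t=z)\ge2^{-k}$, then type $(S,j,a)$ chooses $j$ after message $z$ in round $t$.

*Proof.* For $\|w\|\le1$ we have $\|\theta-\vartheta_S\|\le1/(2\sqrt t)$. By Fact A.3, $\mathrm{KL}(P_{\vartheta_S}\|P_\theta)\le1/8$. By Fact A.2, $P_\theta(z_t=z)\ge e^{-2^k}$.

For every $l\ne j$ and every $w$, we have $a(\theta^j-\theta^l)\ge h-2\|w\|$. Consider
$$\int_{\theta\in\Theta} a(\theta^j-\theta^l)\,P_\theta(z_t=z)\,e^{-\|w\|}\,dw .$$
The region $\|w\|\le1$ contributes at least the left side of (8). The remaining region contributes at least the negative of the right side. The integral is thus positive, so $j$ has a strictly higher posterior mean than $l$. ∎

### Proof of Theorem 5.2

**The initial instrument.** Send a constant message. By Lemma D.1 with $t=1$, type $(S,j,a)$ prefers $j$ a priori. Actions are therefore i.i.d. uniform.

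Let $\bar y^j$ be the mean reward of action $j$, or $0$ if that action is never chosen. Let $\tilde\theta^j$ be $\bar y^j-\bar y^0$, clipped to $[-1,1]$. The error never exceeds $2$. For $d\le2$ and $N\sim\mathrm{Binomial}(n,1/k)$, Fact A.1 gives
$$\mathbb P[\|\tilde\theta-\theta\|>d]\le2k\,\mathbb E\,e^{-Nd^2/8}\le2k\,e^{-nd^2/(16k)} .$$

**Part 1.** With fewer than $k$ messages, each type has in each round some action $j$ that it chooses after no message. That type loses $1/2$ at $\vartheta_{\{j\}}$. The regrets at the $k$ states $\vartheta_{\{j\}}$ therefore sum to at least $T/2$.

**Part 2.** Fix a round $t$. For each nonempty $S$, choose a message of probability at least $2^{-k}$ under $\vartheta_S$. There are $2^k-1$ sets and fewer messages, so two distinct sets $S$ and $S'$ are assigned the same message $z$. Exchanging their names if necessary, pick $j\in S\setminus S'$.

By Lemma D.1, all types $(S,j,a)$ with $a\ge a_0\sqrt T$ choose $j$ after $z$. At $\vartheta_{S'}$, action $j$ has gap $1/2$. The expected regret of round $t$ in that state is thus at least
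$$\frac12\cdot2^{-k}\cdot\frac{\mathbb P[a\ge a_0\sqrt T]}{k2^{k-1}}=\frac{\mathbb P[\kappa\ge a_0\sqrt T]}{k4^k}.$$
Sum over the rounds and average over the fewer than $2^k$ states $\vartheta_{S'}$.

**Part 3.** We first show that there is a constant $a_1=a_1(k)\ge a_0$ such that, for all $x\ge\sqrt T$,
$$R^*_\infty(T)\ge\frac12\min\Big\{x,\ \frac{T\,\mathbb P[\kappa\ge a_1x]}{k2^k}\Big\}. \tag{9}$$

Fix a policy. Let $\theta^*=-\frac12e_1$, and let $N$ be the expected number of choices of action $1$ under $\theta^*$. The regret at $\theta^*$ is $N/2$, so we may assume $N<x$.

Fix a round $t$ and a type $(\{1\},1,a)$ with $a\ge a_1x$. Let $E$ be the event that $z_t$ is a message after which this type does not choose $1$. Suppose that $P_{\theta^*}(E)\ge1/2$.

For $\|w\|\le1$, we have $|\theta^1+\frac12|\le\frac32$, and $|\theta^l|\le1/(2\sqrt T)$ for $l\ne1$. By Fact A.3, $\mathrm{KL}(P_{\theta^*}\|P_\theta)\le\frac98N+\frac18$. Since $N<x$ and $x\ge1$, Fact A.2 gives $P_\theta(E)\ge e^{-4x}$.

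For $l\ne1$, we have $\theta^1-\theta^l\ge\frac12+(h-2\|w\|)/a$. This difference is therefore at least $1/2$ if $\|w\|\le1$, and nonnegative if $\|w\|\le a/4$. It is always at least $-2$. Up to a positive normalizing factor, the type's expectation of $\theta^1-\theta^{x_t}$ is at least
$$2^{k-2}e^{-4x-1}-2\int_{\|w\|>a/4}e^{-\|w\|}dw\ \ge\ 2^{k-2}e^{-4x-1}-2e^{-a/8}\,4^{k-1}(k-1)! ,$$
by Fact A.4. For a large enough $a_1(k)$ this is positive. The type would then do better by always choosing $1$, a contradiction.

So all these types choose action $1$ with probability more than $1/2$ in every round. Their mass is $\mathbb P[\kappa\ge a_1x]/(k2^{k-1})$, which proves (9).

Next we record the usual $\sqrt T$ bound. Let $\epsilon=1/(4\sqrt T)$ and consider the states $\pm\epsilon e_1$. By Fact A.3 and Pinsker's inequality, their laws are within total variation distance $1/4$. Their regrets sum to
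$$\epsilon\sum_t\big(P_{\epsilon e_1}(x_t\ne1)+P_{-\epsilon e_1}(x_t=1)\big)\ge\tfrac3{16}\sqrt T .$$

This proves Part 3 when $K^*\le2a_1\sqrt T$. Otherwise, apply (9) with $x=K^*/(2a_1)$. Minimality of $K^*$ gives $TF(K^*/2)>K^*/2$, so both terms in (9) are $\Omega(K^*)$. ∎
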